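# Generalization without learning for a non linear perceptron on time series generated by a delayed or palindromic teacher

Claude

*Autonomous unpublished manuscript*

**Abstract**

A perceptron is trained on a time series which a teacher perceptron with Gaussian weights generates from its own $n$ previous outputs. For a teacher that ignores its last $\varepsilon n$ outputs, with $\varepsilon>0$ fixed, we find the exact law of the field as $n\to\infty$. At time $sn$ it is Gaussian, with variance of order $s$ for most $s$. Consequently, if training starts at a random time below $Sn$ and $S$ is large, $ne^{-cS}$ examples bring the learning error and the step-averaged generalization error of a Gibbs student within a prescribed distance of the teacher's. For a stationary stochastic binary teacher with palindromic weights and no delay, $n^{1-c}$ examples suffice. Both statements need a temperature above a threshold set by the noise. Yet, if the outputs are noisy or binary, every estimator based on $O(n)$ examples has vanishing overlap with the teacher (in the first case, as $n\to\infty$ and then $S\to\infty$).

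## 1 Introduction

Forecasting is one of the oldest uses of neural networks. The network receives the values $x_{t-1},\dots,x_{t-n}$ of a time series and has to produce $x_t$. The simplest such network is the non linear perceptron, which applies a sigmoid $\sigma$ to a weighted sum of its inputs, called the field. Its weights are fitted to $M$ examples. One asks how large $M$ must be for it to predict well, and whether it has then found the rule behind the data.

Shcherbina and Tirozzi [1] start from this forecasting problem. They let a teacher perceptron produce the outputs, and show that the learning and generalization errors of a student drawn from the Gibbs measure approach those of the teacher at the rate $1/M$. Without noise the errors are proportional to $n/M$, as in the law proposed by Amari [2]. The regime $M=\alpha n$ was studied by Seung, Sompolinsky and Tishby [3] and, rigorously, by Barbier et al. [4]. In all these works the inputs are independent of each other and of the teacher. For standard Gaussian inputs the student then needs at least of order $n$ examples, and it predicts well only if its weights point in nearly the teacher's direction.

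In a time series generated by the teacher, however, each output becomes part of the later inputs. Eisenstein, Kanter, Kessler and Kinzel [5] observed for $\sigma=\mathrm{sign}$ that a small training set then gives perfect prediction, although the overlap with the teacher stays very small (see also [6]). Kanter et al. [7] found solutions of the dynamics for weights dominated by a few Fourier components. We know of no proof of the observation of [5] for random weights.

The available mean field theories do not apply. The theory of Sompolinsky, Crisanti and Sommers [8] needs independent couplings, while here the couplings form a Toeplitz matrix. The universality theorems of [9, 10] allow structured matrices but assume a bounded norm, while here the norm is of order $\sqrt{\ln n}$. The unbounded norm is in fact the cause of the phenomenon. A random teacher has a very large gain at a small fraction of the frequencies. The series concentrates on these frequencies and the sigmoid saturates, after which the rest of the teacher is neither needed nor visible.

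We prove the phenomenon for two classes of teachers with Gaussian weights.

The first teacher has independent weights at the lags between $\varepsilon n$ and $n$. Its sigmoid is odd, may be the sign function, and may have arbitrarily small positive gain. We derive the exact mean field equation for times of order $n$ and show that the field grows without bound, outside a set of times of density zero. The number of examples needed per weight is then exponentially small in the age of the series, on average over the starting time.

The second teacher is a stochastic binary neuron with no delay and with palindromic weights. In its stationary state $n^{1-c}$ examples suffice for any fixed accuracy.

In both cases the student's temperature must exceed a threshold set by the noise, and its generalization error is averaged over the training steps. For noisy or binary outputs we also show that the overlap of any estimator tends to zero, for $M=O(n)$ and an old or stationary series. We do not settle the case of independent weights at all the lags $1,\dots,n$.

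Several tools are borrowed. Splitting the sigmoid into a linear part and an orthogonal remainder is the idea behind orthogonal message passing [11]. The normal approximation follows Chatterjee's second order Poincaré method [12], and the counting of pairings is of the type used for Toeplitz matrices in [13]. Palindromic weights are known to give a Lyapunov function for deterministic neurons with memory [14]. The bound on the cumulative error through the free energy is classical [15].

Section 2 defines the models and states the theorems. Section 3 derives them from five propositions, which are proved in Section 4.

## 2 Model and results

Let $\Lambda\subset\{1,\dots,n\}$ be a set of $N$ lags. For weights $\mathbf w\in\mathbf R^\Lambda$ and teacher weights $\mathbf w^0$ put

$$h_t(\mathbf w)=\frac1{\sqrt N}\sum_{k\in\Lambda}w_kx_{t-k},\qquad h_t=h_t(\mathbf w^0).\tag{2.1}$$

We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean product and norm, and $z$ for a standard Gaussian variable. Positive constants $C,c$ may depend on the parameters $\sigma,\varepsilon,\tau,g,\beta$ introduced below, but not on $n$ or $M$.

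**Model A (delayed teacher).** Fix $\varepsilon\in(0,1)$ and a noise level $\tau\ge0$, and let $\Lambda=\{k:\varepsilon n\le k\le n\}$. The function $\sigma$ is odd and nondecreasing, and for $y>0$

$$c\min(y,1)\le\sigma(y)\le1,\qquad 1-\sigma(y)\le C/y.\tag{2.2}$$

Examples are $\mathrm{sign}\,y$ and $\tanh gy$ with any $g>0$. The variables $w^0_k$ and $\eta_t$ are independent standard Gaussians, and

$$x_t=\eta_t\quad(-n<t\le0),\qquad x_t=\sigma(h_t)+\tau\eta_t\quad(t\ge1).\tag{2.3}$$

**Model B (palindromic teacher).** Here $n$ is even, $\Lambda=\{1,\dots,n\}$ and $\sigma(y)=\tanh gy$ with $g>0$. The weights $w^0_1,\dots,w^0_{n/2}$ are independent standard Gaussians, and $w^0_{n+1-k}=w^0_k$. Given the teacher and the past, $x_t=\pm1$ with probabilities $(1\pm\sigma(h_t))/2$. This Markov chain is taken in its unique stationary state.

We first describe the series of Model A. For $q>0$ let

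$$\hat a(q)=q^{-1/2}E\{z\sigma(\sqrt q z)\},\qquad \hat v(q)=\tau^2+E\{\sigma^2(\sqrt qz)\}-q\hat a^2(q).\tag{2.4}$$

Both functions are continuous and positive. Put $a(s)=0$, $v(s)=1$ for $s\le0$. For $s>0$ put $a(s)=\hat a(q(s))$, $v(s)=\hat v(q(s))$, where

$$q(s)=\sum_{L\ge1}\frac1{L!}E\Big\{v(s-r_1-\dots-r_L)\Big(\sum_{\pi}\prod_{j=1}^{L-1}a(s-r_{\pi(1)}-\dots-r_{\pi(j)})\Big)^2\Big\}.\tag{2.5}$$

Here the $r_i$ are independent and uniform on $[\varepsilon,1]$, and $\pi$ runs over the permutations of $L$ elements. Only the terms with $L\le1+s/\varepsilon$ are nonzero, and they involve only times up to $s-\varepsilon$. So (2.5) is an explicit recursion.

**Theorem 1** *In Model A, for every fixed $S>0$ and every bounded Lipschitz function $f$, as $n\to\infty$,*

$$\frac1n\sum_{1\le t\le Sn}f(t/n,h_t)\to\int_0^SE\{f(s,\sqrt{q(s)}\,z)\}\,ds\tag{2.6}$$

*in probability. Moreover,*

$$\max_{1\le k\le n}E\Big|\frac1n\sum_{1\le t\le Sn}x_tx_{t-k}\Big|\to0.\tag{2.7}$$

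**Theorem 2** *The solution of (2.5) satisfies $q(s)\le C(1+s)$. For $1\le Q\le S/2$, the fraction of the points $s\in(0,S]$ with $q(s)\le Q$ is at most $C/\ln(S/Q)$.*

**Remark.** If we keep only the diagonal terms of the square in (2.5), we get $q(s)=E\{(v+a^2q)(s-r_1)\}\le1+\tau^2$. This is the usual mean field equation for independent couplings. The growth of $q$ comes entirely from the other terms, which appear because the same weights are used at every step.

Now we introduce the student. Let $S\ge3$ be an integer and $M\le Sn$. Let $T$ be uniform on $\{n,\dots,Sn\}$ and independent of everything else. The student is trained on the times $T+1,\dots,T+M$. Its Hamiltonian and partition function after $m$ examples are

$$H_m(\mathbf w)=\frac12\sum_{t=T+1}^{T+m}\big[(\sigma(h_t(\mathbf w))-x_t)^2-(\sigma(h_t)-x_t)^2\big],\qquad Z_m=\int\rho(\mathbf w)e^{-\beta H_m(\mathbf w)}d\mathbf w,\tag{2.8}$$

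where $\rho$ is the standard Gaussian density on $\mathbf R^\Lambda$. We have subtracted the teacher's energy, which does not change the Gibbs average $\langle\dots\rangle_m$. We assume that

$$0<\beta<\beta_0,\qquad \beta_0=\tau^{-2}\ \text{in Model A},\qquad\beta_0=1\ \text{in Model B}.\tag{2.9}$$

For $\tau=0$ this is no restriction. The learning, generalization and mean square prediction errors are

$$\begin{gathered}\mathcal L=\frac1ME\langle H_M\rangle_M,\qquad\mathcal G=-\frac1M\sum_{m=0}^{M-1}E\ln\frac{Z_{m+1}}{Z_m},\\ \mathcal P=\frac1M\sum_{m=0}^{M-1}E\big\langle(\sigma(h_{T+m+1}(\mathbf w))-\sigma(h_{T+m+1}))^2\big\rangle_m.\end{gathered}\tag{2.10}$$

The first two are the errors of [1], measured from those of the teacher, with the second averaged over the training steps. We shall see that $\mathcal G\ge0$. Put $\mathcal E=|\mathcal L|+\mathcal G+\mathcal P$.

The best possible squared overlap with the teacher is

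$$\mathcal R=\sup_{\mathbf u}N^{-1}E\{(\mathbf u,\mathbf w^0)^2\},\tag{2.11}$$

where $\mathbf u$ runs over all unit vectors that are functions of the data $(T,x_{T+1-n},\dots,x_{T+M})$. In Model B none of these quantities depends on $S$, so there $M$ is arbitrary.

**Theorem 3** *Consider Model A with $M=\lceil\alpha n\rceil$, under condition (2.9). For every $\delta>0$ there is $C_\delta$, independent of $\alpha$ and $S$, such that*

$$\limsup_{n\to\infty}\mathcal E\le\delta\qquad\text{if}\quad S\ge C_\delta\max(1,\alpha,\ln\alpha^{-1}).\tag{2.12}$$

*If $\tau>0$ or $\sigma=\mathrm{sign}$, then for every $\alpha>0$*

$$\lim_{S\to\infty}\limsup_{n\to\infty}\mathcal R=0.\tag{2.13}$$

**Theorem 4** *Consider Model B under condition (2.9). For every $\delta>0$ there is $c>0$ such that $\limsup_{n\to\infty}\mathcal E\le\delta$ whenever $M\ge n^{1-c}$. If $M=O(n)$, then $\mathcal R\to0$.*

**Remark.** By (2.7), the series of Model A has asymptotically no correlation at any single lag. Its predictability is a collective effect of many lags.

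## 3 Proof of Main Results

Let $\hat w(\theta)=N^{-1/2}\sum_kw_ke^{ik\theta}$. Convolution with $N^{-1/2}\mathbf w$ has norm $\sup|\hat w|$ in $\ell^2$. By Bernstein's inequality $\sup|\hat w'|\le n\sup|\hat w|$, we have $\sup|\hat w|\le b$ as soon as

$$|\mathrm{Re}\,\hat w(\pi j/8n)|\le b/2,\qquad|\mathrm{Im}\,\hat w(\pi j/8n)|\le b/2\qquad(j=1,\dots,16n).\tag{3.1}$$

For $\mathbf w=\mathbf w^0$ these $32n$ variables are centered Gaussians of variance at most 2, in both models.

**Proof of Theorem 1.** In this proof we write $\mathbf w$ for $\mathbf w^0$, and constants may depend on $S$. The symbol $E_\eta$ is the expectation at fixed $\mathbf w$. By (3.1), the event $\Omega=\{\sup|\hat w|\le\ln n\}$ has probability tending to 1. We denote its indicator by $\chi_\Omega$.

We first replace $\sigma$ by its convolution with a smooth even probability density, rescaled to have support $[-n^{-\kappa},n^{-\kappa}]$. Until the last step $\sigma,x,h,\hat a,\hat v$ refer to this smoothed model, in which $|\sigma^{(j)}|\le C_jn^{j\kappa}$. The function $q(s)$ always refers to the original $\sigma$. We write $X\lesssim Y$ if $X\le\mathrm{const}\cdot n^{C\kappa}Y$ with $C$ independent of $\kappa$. Only finitely many such bounds are used, and $\kappa>0$ will be fixed later.

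Consider matrices indexed by the times $-n<t\le Sn$, and put $h_t=0$ for $t\le0$. Let $W_{tu}=N^{-1/2}w_{t-u}$ if $t\ge1$ and $t-u\in\Lambda$, and $W_{tu}=0$ otherwise. Let $\mathbf\Theta$ be diagonal, with entries 1 for $t\le0$ and $\tau$ for $t\ge1$. Then

$$\mathbf h=\mathbf W\mathbf x,\qquad\mathbf x=\sigma(\mathbf h)+\mathbf\Theta\eta.$$

With $\mathbf D=\mathrm{diag}(\sigma'(h_t))$, the Jacobian $\mathbf J=\partial\mathbf h/\partial\eta$ is

$$\mathbf J=\mathbf P\mathbf\Theta,\qquad\mathbf P=\sum_{L\ge1}(\mathbf W\mathbf D)^{L-1}\mathbf W.\tag{3.2}$$

Because of the delay, the sum has at most $1+S/\varepsilon$ nonzero terms. Hence $\|\mathbf P\|,\|\mathbf J\|\lesssim1$ on $\Omega$.

For $0\le\omega\le1$ let $\eta^\omega=\omega\eta+\sqrt{1-\omega^2}\,\eta'$, where $\eta'$ is an independent copy of $\eta$, also averaged by $E_\eta$. A superscript $\omega$ means that $\eta$ is replaced by $\eta^\omega$.

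**Proposition 1** *Uniformly in $t$ and $\omega$,*

$$E\{\max_uP_{tu}^4\}+E\{\max_{u\ne t}(\mathbf J\mathbf J^{\omega\top})_{ut}^4\}\lesssim n^{-1}.\tag{3.3}$$

Next we define a discrete version of (2.5). Put $a_t=0$, $v_t=1$ for $t\le0$. For $t\ge1$ put $a_t=\hat a(q_t)$, $v_t=\hat v(q_t)$, where

$$q_t=E\{R_t\},\qquad R_t=(\mathbf B\mathbf V\mathbf B^\top)_{tt},\qquad\mathbf B=\sum_{L\ge1}(\mathbf W\mathbf A)^{L-1}\mathbf W,\tag{3.4}$$

with $\mathbf A=\mathrm{diag}(a_t)$ and $\mathbf V=\mathrm{diag}(v_t)$. This is a deterministic recursion, since $R_t$ involves only times up to $t-\varepsilon n$.

**Proposition 2** *The function $q(s)$ is uniformly continuous and bounded away from zero on $(0,S]$. Moreover, $\max_{1\le t\le Sn}|q_t-q(t/n)|\to0$ and $\mathrm{Var}\,R_t\le C/n$.*

In particular the $a_t$ are bounded, and $\|\mathbf B\|\lesssim1$ on $\Omega$. The vector $\xi=\mathbf x-\mathbf A\mathbf h$ satisfies the exact relation $\mathbf h=\mathbf B\xi$. The vectors $\mathbf x,\mathbf h,\xi$ are odd in $\eta$, so they are centered under $E_\eta$. Put

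$$K_{tu}=E_\eta\{\xi_t\xi_u\},\qquad Q_t=E_\eta\{h_t^2\}=(\mathbf B\mathbf K\mathbf B^\top)_{tt}.\tag{3.5}$$

The next statement says that if $h_t$ has the predicted variance, then it is Gaussian and $\xi_t$ acts as fresh noise.

**Proposition 3** *There are $\Delta_t(\mathbf w)\ge0$ with $E\{\chi_\Omega\Delta_t^2\}\lesssim n^{-1/2}$ such that the following holds on $\Omega$ for $1\le t\le Sn$, with $e_t=\Delta_t+|Q_t-q_t|$. The law of $h_t$ at fixed $\mathbf w$ is within $Ce_t$ of the law of $\sqrt{q_t}z$ in total variation, and*

$$(K_{tt}-v_t)^2+\sum_{u<t}K_{tu}^2\lesssim e_t^2.\tag{3.6}$$

For $t\le j\varepsilon n$, the row $t$ of $\mathbf B$ is supported on times up to $(j-1)\varepsilon n$. On nonpositive times $\mathbf K$ and $\mathbf V$ coincide. So, bounding a diagonal by the Hilbert–Schmidt norm, we get on $\Omega$

$$\sum_{1\le t\le j\varepsilon n}(Q_t-R_t)^2\le\|\mathbf B\|^4\sum_{t,u\le(j-1)\varepsilon n}(K_{tu}-V_{tu})^2\lesssim\sum_{1\le t\le(j-1)\varepsilon n}e_t^2.\tag{3.7}$$

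Let $X_j=n^{-1}\sum_{1\le t\le j\varepsilon n}E\{\chi_\Omega e_t^2\}$, so that $X_0=0$. By (3.7) and Propositions 2 and 3, $X_j\lesssim n^{-1/2}+X_{j-1}$. The number of steps is bounded, so all $X_j\lesssim n^{-1/2}$. We now fix $\kappa$ so small that all the factors $n^{C\kappa}$ in this proof are at most $n^{1/4}$. Then

$$\frac1n\sum_{1\le t\le Sn}E\{\chi_\Omega e_t\}\le Cn^{-1/8}.\tag{3.8}$$

By (3.8) and Propositions 2 and 3, the $E_\eta$-mean of the sum in (2.6) has the required limit. By the Gaussian Poincaré inequality, its variance in $\eta$ is at most $CE_\eta\|\mathbf J\|^2/n\lesssim n^{-1}$ on $\Omega$. This gives (2.6) for the smoothed model.

For (2.7) we use the Gaussian covariance identity

$$\mathrm{Cov}_\eta(F,G)=\int_0^1E_\eta(\nabla F(\eta),\nabla G(\eta^\omega))\,d\omega.\tag{3.9}$$

The Jacobian of $\mathbf x$ is $\mathbf D\mathbf J+\mathbf\Theta$. So (3.3) gives $E|E_\eta\{x_tx_u\}|\lesssim n^{-1/4}$ for $u\ne t$, which tends to zero for small $\kappa$. The variance in $\eta$ of the sum in (2.7) is again $\lesssim n^{-1}$ on $\Omega$. The complement of $\Omega$ is negligible, because the $x_t$ have bounded fourth moments.

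It remains to remove the smoothing. From now on we mark the smoothed objects with a tilde. If $r\ge n^{-\kappa}$ and $|h_t-\tilde h_t|\le r$, then by monotonicity

$$|x_t-\tilde x_t|\le\sigma(\tilde h_t+r)-\sigma(\tilde h_t-r).$$

The function $\sigma(y+r)-\sigma(y-r)$ has integral $4r$, and the density of $\sqrt{q_t}z$ is bounded. Put $d_j=n^{-1}\sum_{t\le j\varepsilon n}E\{\chi_\Omega(x_t-\tilde x_t)^2\}$. Proposition 3, (3.8) and the Chebyshev inequality for $\mathbf h-\tilde{\mathbf h}=\mathbf W(\mathbf x-\tilde{\mathbf x})$ give

$$d_0=0,\qquad d_j\le C\big(r+n^{-1/8}+r^{-2}d_{j-1}\ln^2n\big).\tag{3.10}$$

Taking $r=\max(n^{-\kappa},d_{j-1}^{1/3})$, we find by induction that $d_j=O(n^{-c_j})$ with $c_j>0$. Thus on $\Omega$ both $\mathbf x-\tilde{\mathbf x}$ and $\mathbf h-\tilde{\mathbf h}$ vanish in the time-averaged mean square. Hence (2.6) and (2.7) hold for the original model. This proves Theorem 1.

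**Proof of Theorem 2.** Let $q^{(L)}(s)$ be the $L$-th term of (2.5). Put $p^{(0)}=v$ and $p^{(L)}=a^2q^{(L)}$. By (2.4), $\sum_{L\ge0}p^{(L)}\le1+\tau^2$. Splitting the sum over $\pi$ into $L$ groups according to $\pi(1)$, and applying the Schwarz inequality, we get

$$q^{(L)}(s)\le L\,E\{p^{(L-1)}(s-r_1)\}.$$

Therefore $q(s)\le(1+s/\varepsilon)(1+\tau^2)$. So we can fix $C_0\ge2$ such that

$$\varphi(s)=\ln\frac{C_0(1+s)}{1+q(s)}\ge0.$$

By (2.2), $\hat a^2(q)\ge c/(1+q)$, that is,

$$(1+s)a^2(s)\ge ce^{\varphi(s)}\qquad(s>0).\tag{3.11}$$

For the lower bound let $s_j=s-r_1-\dots-r_j$, and let $\nu$ be the first $j$ with $s_j\le0$. Then $\nu\le1+s/\varepsilon$ and $v(s_\nu)=1$. We apply $E\{X^2\}\ge(E\{X\})^2$ to each term of (2.5), use the exchangeability of the $r_i$, and keep only the event $\nu=L$. This gives

$$q(s)\ge\sum_LL!\Big(E\Big\{\chi_{\nu=L}\prod_{j=1}^{L-1}a(s_j)\Big\}\Big)^2\ge\frac1{1+s/\varepsilon}\Big(E\Big\{\sqrt{\nu!}\prod_{j=1}^{\nu-1}a(s_j)\Big\}\Big)^2.\tag{3.12}$$

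The steps are at most 1, so $s_j\le\nu-j$ and $\nu!\ge\prod_{j=1}^{\nu-1}(1+s_j)$. By Jensen's inequality, (3.11) and the upper bound on $q$,

$$E\Big\{\sum_{j=1}^{\nu-1}\varphi(s_j)\Big\}\le\ln\big((1+s/\varepsilon)q(s)\big)+CE\{\nu\}\le C(1+s).\tag{3.13}$$

We integrate (3.13) over $s\in[S,S+2]$. For every $u\in(0,S]$, the interval $[S-u,S+2-u]$ contains one of the sums $r_1+\dots+r_j$. Since $\varphi\ge0$, we obtain

$$\int_0^S\varphi(u)\,du\le C(1+S).\tag{3.14}$$

If $u\ge\sqrt{SQ}$ and $q(u)\le Q$, then $\varphi(u)\ge\frac12\ln(S/Q)$. So the fraction in question is at most $\sqrt{Q/S}+C/\ln(S/Q)$. This proves Theorem 2.

We turn to the student. Its errors are controlled by the probability that the teacher is not saturated,

$$p(\ell)=\frac1{2Sn}\sum_{t=1}^{2Sn}\mathrm{Prob}\{|h_t|\le\ell\}.$$

**Proposition 4** *In both models, under (2.9), there are $C,c,b_0$ independent of $n,M,S$ with the following property. For $b\ge b_0$, $\ell\ge1$ and $\gamma=p(2\ell)+b^2/\ell^2$, we have $\mathcal G\ge0$ and*

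$$\mathcal E\le C\Big(\frac nMe^{-cb^2}+\gamma\Big).\tag{3.15}$$

*In Model B, and in Model A with $\tau>0$ or $\sigma=\mathrm{sign}$,*

$$\mathcal R\le C\Big(1+\frac Mn\Big)\big(e^{-cb^2}+\sqrt\gamma\big)+\frac Cn\ln(n+M).\tag{3.16}$$

**Proof of Theorem 3.** Theorems 1 and 2 give, for $1\le Q\le S$,

$$\limsup_{n\to\infty}p(2\ell)\le\frac{2\ell}{\sqrt Q}+\frac C{\ln(2S/Q)}.\tag{3.17}$$

Take a large number $k$ and put $b^2=k\max(1,\ln\alpha^{-1})$, $\ell=kb$, $Q=k^2\ell^2$. If $C_\delta>k^5$ and $S$ satisfies the condition in (2.12), then (3.15) and (3.17) give

$$\limsup_{n\to\infty}\mathcal E\le C\Big(e^{-ck}+\frac1k+\frac1{\ln(C_\delta/k^5)}\Big).$$

Choosing first $k$ and then $C_\delta$, we get (2.12).

For (2.13), let $n\to\infty$ and then $S\to\infty$ in (3.16), with $b,\ell,Q$ fixed. Then let $Q$, $\ell$ and $b$ tend to infinity, in this order. This proves Theorem 3.

For the palindromic teacher the saturation is much stronger.

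**Proposition 5** *In Model B, for every $\delta>0$ there is $c_\delta>0$ such that*

$$\limsup_{n\to\infty}\mathrm{Prob}\{|h_1|\le c_\delta\sqrt{\ln n}\}\le2\delta.$$

**Proof of Theorem 4.** Take $\ell=\frac12c_\delta\sqrt{\ln n}$ and $b=\sqrt\delta\,\ell$ in Proposition 4. By stationarity, $\gamma\le3\delta+o(1)$. Also $e^{-cb^2}=n^{-2c'}$ for some $c'>0$ depending on $\delta$. So $\limsup\mathcal E\le C\delta$ if $M\ge n^{1-c'}$, and $\limsup\mathcal R\le C(1+\alpha)\sqrt\delta$ if $M\le\alpha n$. Since $\delta$ is arbitrary, Theorem 4 follows.

## 4 Auxiliary results

**Proof of Proposition 1**

Let $\partial_k=\sqrt N\,\partial/\partial w_k$. Consider smooth functions $F_{\mathbf k}(\mathbf w,\eta)$, indexed by $\mathbf k\in\mathcal K\subset\Lambda^m$. Suppose that $|E\{\partial_{l_1}\dots\partial_{l_j}F_{\mathbf k}\}|\le F_*$ for all $0\le j\le m$ and all indices. Gaussian integration by parts gives

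$$\Big|E\Big\{N^{-m/2}\sum_{\mathbf k\in\mathcal K}w_{k_1}\dots w_{k_m}F_{\mathbf k}\Big\}\Big|\le F_*\sum_\Pi p_\Pi(\mathcal K).\tag{4.1}$$

Here $\Pi$ runs over the partial pairings of $\{1,\dots,m\}$. Among the $\mathbf k\in\Lambda^m$ that are constant on each pair of $\Pi$, the number $p_\Pi(\mathcal K)$ is the proportion that lie in $\mathcal K$. Indeed, if $\Pi$ has $i$ pairs, there are $N^{m-i}$ such $\mathbf k$, and each of the $m-2i$ unpaired factors becomes $N^{-1/2}\partial_k$.

We claim that for every fixed $j\ge0$ and $p$, uniformly in the indices,

$$\|\partial_{l_1}\dots\partial_{l_j}h_t\|_{L^p}+\|\partial_{l_1}\dots\partial_{l_j}x_t\|_{L^p}\lesssim1.\tag{4.2}$$

This is clear for $t\le0$. Suppose that it holds, for all $j$ and $p$, at the times up to $t-\varepsilon n$. By the Leibniz rule,

$$\partial_{l_1}\dots\partial_{l_j}h_t=N^{-1/2}\sum_kw_k\,\partial_{l_1}\dots\partial_{l_j}x_{t-k}+\sum_{i=1}^j\Big(\prod_{i'\ne i}\partial_{l_{i'}}\Big)x_{t-l_i}.$$

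The second sum is covered by the hypothesis. For even $p$, the $p$-th moment of the first sum is bounded by (4.1) with $m=p$, together with Hölder's inequality. The bound for $x_t$ follows by the chain rule. The induction has a bounded number of steps, so (4.2) holds.

Now expand (3.2). Each $P_{tu}$ with $u\neq t$, and each $(\mathbf J\mathbf J^{\omega\top})_{ut}$ with $u\ne t$, is a sum of boundedly many terms

$$N^{-m/2}\sum_{\pm k_1\pm\dots\pm k_m=t-u}w_{k_1}\dots w_{k_m}F_{\mathbf k}.\tag{4.3}$$

The signs are fixed in each term, and $F_{\mathbf k}$ is a product of bounded constants and of factors $\sigma'(h)$, $\sigma'(h^\omega)$ at various times.

We apply (4.1) to the fourth power of (4.3). By (4.2), $F_*\lesssim1$. The set $\mathcal K$ is defined by four linear equations. After a partial pairing is imposed, each free variable occurs in at most two of them.

If the left side of some equation vanishes identically, there are no solutions, because $t-u\ne0$. Otherwise, take a variable with nonzero coefficient in the first equation, and another equation in which it does not occur. The latter holds for at most a fraction $1/N$ of the values of the other variables, and the first equation then determines the chosen variable. Thus $p_\Pi(\mathcal K)\le N^{-2}$.

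So each entry has fourth moment $\lesssim n^{-2}$, and $P_{tt}=0$. Summing over $u$ gives (3.3).

**Proof of Proposition 2**

Expand $R_t$ as a sum over $\mathbf k\in\Lambda^L$ and $\mathbf k'\in\Lambda^{L'}$ with $\sum k_i=\sum k'_i$, and apply Wick's formula. If a pairing joins two indices of $\mathbf k$, or two indices of $\mathbf k'$, the constraint is a nontrivial equation. Such a pairing contributes $O(1/n)$, provided the earlier $a_u,v_u$ are bounded. In the other pairings $L=L'$ and $\mathbf k'$ is a permutation of $\mathbf k$. Hence

$$q_t=\sum_L\sum_\pi N^{-L}\sum_{\mathbf k\in\Lambda^L}v_{t-k_1-\dots-k_L}\prod_{j=1}^{L-1}a_{t-k_1-\dots-k_j}\,a_{t-k_{\pi(1)}-\dots-k_{\pi(j)}}+O(1/n).\tag{4.4}$$

This is a Riemann sum for (2.5) with the square expanded.

Suppose that the statements about $q$ and $q_t$ hold on $(0,j\varepsilon]$. The smoothed functions $\hat a,\hat v$ converge to the original ones uniformly on compact subsets of $(0,\infty)$. For $s\le(j+1)\varepsilon$ the integrand of (2.5) is bounded. It is uniformly continuous on each of the finitely many regions cut out by the hyperplanes where an argument of $a$ or $v$ vanishes. So (4.4) converges uniformly to a uniformly continuous limit. Also $q(s)\ge E\{v(s-r_1)\}\ge c$. This completes the induction.

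Finally, $\mathrm{Var}\,R_t$ is the sum over the pairings that connect two copies of $R_t$. A connecting variable occurs exactly once in the constraint of the first copy. So each such pairing contributes $O(1/n)$.

**Proof of Proposition 3**

Fix $\mathbf w\in\Omega$. All derivatives are taken in $\eta$. Differentiating $\mathbf h=\mathbf W(\sigma(\mathbf h)+\mathbf\Theta\eta)$ twice, we get

$$\nabla^2h_t=\mathbf J^\top\mathrm{diag}\big(P_{tu}\sigma''(h_u)\big)\mathbf J,\qquad\|\nabla^2h_t\|\lesssim\max_u|P_{tu}|.\tag{4.5}$$

Let $Y=(\mathbf c,\xi)$, where $\mathbf c$ is any unit vector supported on the times $u<t$. It may depend on $\mathbf w$. Then $|\nabla Y|,|\nabla h_t|\lesssim1$, and the Poincaré inequality gives $E_\eta\{Y^2\},Q_t\lesssim1$. Moreover,

$$\nabla^2Y=\mathbf J^\top\mathrm{diag}\big(c'_u\sigma''(h_u)\big)\mathbf J,\qquad\mathbf c'=\mathbf c+\mathbf P^\top(\mathbf D-\mathbf A)\mathbf c.$$

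This matrix need not be small. But $|\mathbf c'|\lesssim1$, and $\mathbf c'$ is supported on $u<t$ because $\mathbf P$ is lower triangular. Therefore

$$|\nabla^2Y(\eta)\nabla h_t(\eta^\omega)|\lesssim\max_{u\ne t}|(\mathbf J\mathbf J^{\omega\top})_{ut}|.\tag{4.6}$$

For $F=h_t$ or $F=Y$ put $\Gamma_F=(\nabla F(\eta),\nabla h_t(\eta^\omega))$. Its gradient in $(\eta,\eta')$ has norm at most

$$|\nabla^2F(\eta)\nabla h_t(\eta^\omega)|+|\nabla^2h_t(\eta^\omega)\nabla F(\eta)|.$$

Let $\Delta_t$ be the supremum of $\int_0^1(\mathrm{Var}_\eta\Gamma_F)^{1/2}d\omega$ over all these $F$. The bounds (4.5) and (4.6) are uniform in $\mathbf c$. So the Poincaré inequality and Proposition 1 give $E\{\chi_\Omega\Delta_t^2\}\lesssim n^{-1/2}$.

By (3.9), $\int_0^1E_\eta\{\Gamma_F\}d\omega=E_\eta\{h_tF\}$. Let $\psi$ be bounded, with bounded derivative. Applying (3.9) to the covariances of $h_t$ with $\psi(h_t)$ and with $\psi(h_t)Y$, we get

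$$|E_\eta\{h_t\psi(h_t)-Q_t\psi'(h_t)\}|\le\|\psi'\|_\infty\Delta_t,\tag{4.7}$$

$$\big|E_\eta\{(h_t\psi(h_t)-Q_t\psi'(h_t))Y\}-E_\eta\{h_tY\}E_\eta\{\psi(h_t)\}\big|\lesssim(\|\psi\|_\infty+\|\psi'\|_\infty)\Delta_t.\tag{4.8}$$

By Stein's lemma (see [12]), (4.7) bounds the total variation distance by $2e_t/q_t$. This is the first statement.

Now let $\psi_0$ be the bounded solution of Stein's equation $y\psi_0-q_t\psi_0'=\sigma$. It exists because $\sigma$ is odd and bounded, and it satisfies $|\psi_0|+|\psi_0'|\le C$. Take $\psi=\psi_0-a_t$, so that

$$y\psi(y)-q_t\psi'(y)=\sigma(y)-a_ty.$$

Multiply this by $y$, put $y=\sqrt{q_t}z$ and take the expectation. The left side gives $q_tE\{\psi(\sqrt{q_t}z)\}$, and the right side gives zero by the definition of $a_t$. By the first statement, $|E_\eta\{\psi(h_t)\}|\le Ce_t$. Since $\eta_t$ is independent of $Y$, (4.8) yields

$$|E_\eta\{\xi_tY\}|=|E_\eta\{(\sigma(h_t)-a_th_t)Y\}|\lesssim e_t.$$

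Taking the supremum over $\mathbf c$ bounds the sum in (3.6).

For the diagonal term we write

$$K_{tt}=\tau^2+E_\eta\{\sigma^2(h_t)\}-2a_tE_\eta\{h_t\sigma(h_t)\}+a_t^2Q_t.$$

We use (4.7) with $\psi=\sigma$, the total variation bound, and the identity $a_t=E\{\sigma'(\sqrt{q_t}z)\}$. They give $|K_{tt}-v_t|\lesssim e_t$.

**Proof of Proposition 4**

Put $\zeta_t=x_t-\sigma(h_t)$ and $\phi_t(\mathbf w)=\sigma(h_t(\mathbf w))-\sigma(h_t)$. The $t$-th term of the Hamiltonian is $\phi_t^2/2-\zeta_t\phi_t$. Given the teacher and the past, the mean of $e^{\lambda\zeta_t}$ is at most $e^{\lambda^2/2\beta_0}$. In Model B this is Hoeffding's lemma. Since $|\phi_t|\le2$, Jensen's inequality gives, for $t=T+m+1$,

$$-E\ln\frac{Z_{m+1}}{Z_m}\ge-E\ln\big\langle e^{-\beta(1-\beta/\beta_0)\phi_t^2/2}\big\rangle_m\ge cE\langle\phi_t^2\rangle_m.$$

Thus $0\le\mathcal P\le C\mathcal G$.

As a function of $\beta$, $\mathcal G=-M^{-1}E\ln Z_M$ is concave and nonnegative on $[0,\beta_0)$, and its derivative is $\mathcal L$. So for a fixed $\beta_1\in(\beta,\beta_0)$ we have $-\mathcal G/(\beta_1-\beta)\le\mathcal L\le\mathcal G/\beta$. Hence $\mathcal E\le C\mathcal G$, and it is enough to bound $\mathcal G$.

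We split off the resonant part of the teacher. In both models $\mathbf w^0$ is the image of a standard Gaussian vector under a linear map of norm at most $\sqrt2$. Conditions (3.1) confine this vector to an intersection $\mathcal B$ of $32n$ symmetric strips, each of probability at least $1-2e^{-b^2/16}$. By Šidák's inequality [16], $\mathrm{Prob}\,\mathcal B$ is at least the product of these probabilities. By Maurey's inequality [17], $E\exp\{\mathrm{dist}^2(\cdot,\mathcal B)/4\}\le1/\mathrm{Prob}\,\mathcal B$. Projecting onto $\mathcal B$, we obtain a decomposition that depends on $\mathbf w^0$ only:

$$\mathbf w^0=\mathbf w^1+\mathbf w^2,\qquad E|\mathbf w^1|^2\le Cne^{-cb^2},\qquad\sup|\hat w^2|\le b.\tag{4.9}$$

Shift the integration variable in $Z_M$ by $\mathbf w^1$ and apply Jensen's inequality. Let $\mathbf w'$ have density $\rho$ and be independent of everything else. The terms $\zeta_t\phi_t(\mathbf w^1+\mathbf w')$ have mean zero, so

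$$\mathcal G\le\frac{E|\mathbf w^1|^2}{2M}+\frac\beta{2M}E\sum_{t=T+1}^{T+M}\phi_t^2(\mathbf w^1+\mathbf w').\tag{4.10}$$

Because $T$ is uniform, the average over the training times is at most three times the average over $1\le t\le2Sn$.

The field of $\mathbf w^1+\mathbf w'$ differs from $h_t$ by $h_t(\mathbf w')-h_t(\mathbf w^2)$. By (4.9) and $E\{x_t^2\}\le C$, the mean square of this difference over $1\le t\le2Sn$ is at most $Cb^2$. If the difference is at most $\ell$ in modulus and $|h_t|>2\ell$, then $|\phi_t|\le1-\sigma(\ell)\le C/\ell$. So the last term of (4.10) is at most $C\gamma$, which proves (3.15).

For (3.16) we may assume that $\gamma\le1$. Let $\mathcal I=\{T+1-n,\dots,T+M\}$ and $m=n+M$. Let $I$ be the mutual information between $\mathbf w^0$ and $\mathbf x_{\mathcal I}$, given $T$. Every fixed unit vector satisfies $E\exp\{(\mathbf u,\mathbf w^0)^2/8\}\le\sqrt2$. So the variational formula for relative entropy gives

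$$N\mathcal R\le8I+3.\tag{4.11}$$

To bound $I$, we approximate $\mathbf x_{\mathcal I}$ by a sign vector of small entropy. Place $x_{T+1-2n},\dots,x_{T+M}$ on a ring of length $m'=m+n\le2m$. Their cyclic convolution with $N^{-1/2}\mathbf w^0$ equals $h_t$ on $\mathcal I$. Write it as $\mathbf h^1+\mathbf h^2$, where $\mathbf h^1$ is the part carried by the Fourier modes with $|\hat w^0(2\pi j/m')|>b$. Let $d$ be the number of these modes. Then

$$E\{d\}\le Cme^{-cb^2},\qquad E|\mathbf h^2|^2\le Cmb^2.$$

For $t\in\mathcal I$ put $y_t=1$ if $h^1_t\ge0$, and $y_t=-1$ otherwise. Given $d$, there are at most $(em'/d)^d$ sets of modes. Each spans a real space of dimension $d$, which by Sauer's lemma produces at most $(em'/d)^d$ sign vectors. By concavity, the entropy of $\mathbf y$ given $T$ satisfies

$$\mathrm{Ent}(\mathbf y)\le\ln(m'+1)+2E\{d\ln(em'/d)\}\le C\ln m+Cme^{-cb^2}.\tag{4.12}$$

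Also $y_t=\mathrm{sign}\,h_t$ whenever $|h_t|>\ell>|h_t^2|$. Hence

$$\frac1mE\sum_{t\in\mathcal I}(\sigma(h_t)-y_t)^2\le C\gamma.\tag{4.13}$$

If the outputs are binary, the same argument shows that the mean fraction of times in $\mathcal I$ with $x_t\ne y_t$ is at most $C\gamma$. In Model B we use here $1-\tanh g\ell\le C/\ell^2$. A bit that equals 1 with probability $p$ has entropy at most $2\sqrt p$. So

$$I\le\mathrm{Ent}(\mathbf x_{\mathcal I})\le\mathrm{Ent}(\mathbf y)+Cm\sqrt\gamma.$$

Let now $\tau>0$. Then $I$ is at most the mean relative entropy of the law of $\mathbf x_{\mathcal I}$, given $\mathbf w^0$ and the earlier values, with respect to any reference law depending only on $T$. As reference we take the mixture of Gaussians with variance $\tau^2$ centered at $\mathbf y$, where $\mathbf y$ has its own law. Bounding the mixture from below by the term of the realized $\mathbf y$, we get

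$$I\le\mathrm{Ent}(\mathbf y)+\frac1{2\tau^2}E\sum_{t\in\mathcal I}\big[(x_t-y_t)^2-\tau^2\eta_t^2\big]\le\mathrm{Ent}(\mathbf y)+Cm\sqrt\gamma,$$

by (4.13) and the Schwarz inequality. In both cases (4.11) and (4.12) give (3.16).

**Proof of Proposition 5**

Let $n'=n+1$ and $l_n=\sqrt{\ln n}$. Place the last $n'$ values of the series on the ring $\mathbf Z_{n'}$, according to the residues of their times. Put $G_{ii'}=n^{-1/2}w^0_{i-i'}$, with indices modulo $n'$ and $w^0_0=0$. The matrix $\mathbf G$ is circulant, and it is symmetric because the weights are palindromic.

Each step of the series is a heat bath update of one site for the measure on $\{\pm1\}^{n'}$ proportional to

$$\exp\{g(\mathbf x,\mathbf G\mathbf x)/2\}.\tag{4.14}$$

This measure is invariant under rotations, so it gives the stationary state. Thus $h_1$ has the law of $(\mathbf G\mathbf x)_i$ under (4.14), for every $i$.

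We first collect some facts about the spectrum. The eigenvalues of $\mathbf G$ are $\lambda_j=n^{-1/2}\sum_kw_k^0\cos(2\pi jk/n')$, $j\in\mathbf Z_{n'}$. Put $\lambda'_j=\lambda_j+z\sqrt{2/n}$, with $z$ independent of the teacher. A computation of covariances shows that $\lambda'_0,\dots,\lambda'_{n/2}$ are independent, with variance $2n'/n$ for $j=0$ and $n'/n$ otherwise. Let

$$\mathcal J=\{j\ne0:\lambda'_j>l_n\},\qquad\mu_l=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\lambda_{j+l}.$$

With probability tending to 1,

$$\|\mathbf G\|\le3l_n,\qquad|\mathcal J|\ge n^{1/3},\qquad\mu_0\ge l_n-1,\qquad\max_{l\ne0}|\mu_l|\le1.\tag{4.15}$$

The first three bounds follow from Gaussian tail estimates. For the last, fix $l\ne0$ and consider $\sum_{j\ne0}\chi_{\lambda'_j>l_n}\lambda'_{j+l}$. The single term with $j+l=-j$ is $O(l_n)$. Every other term involves two independent variables, and each variable occurs in at most four terms. So these terms split into seven groups, within each of which all variables are distinct. Given its indicators, the sum over a group is a centered Gaussian whose variance is at most three times the number of nonzero indicators. Hence the whole sum is at most $Cl_n(1+|\mathcal J|^{1/2})$ in modulus, with probability $1-O(n^{-2})$. A union bound over $l$ gives (4.15).

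Assume (4.15). Let $F_{ii'}=|\mathcal J|^{-1}\sum_{j\in\mathcal J}\cos(2\pi j(i-i')/n')$, and let $\mathbf G^{(k)}$ be the circulant matrix with entries $G_{ii'}F_{ii'}^k$. Entrywise multiplication by $F$ averages the eigenvalues over the shifts by $j\in\mathcal J$. So $\mathbf G^{(1)}$ has the eigenvalues $\mu_l$, with $\mu_0$ belonging to the constant vector. For $k\ge2$ and large $n$,

$$\|\mathbf G^{(k)}\|\le1+3l_n/|\mathcal J|\le2.$$

Put $m=\lceil10/\delta\rceil$ and $c_\delta=4^{-m-1}$. Suppose that $\mathbf x\in\{\pm1\}^{n'}$ has at least $2\delta n'$ sites with $|(\mathbf G\mathbf x)_i|\le c_\delta l_n$. We show that its energy is far from the maximum.

After replacing $\mathbf x$ by $-\mathbf x$ if necessary, we have $x_i=1$ on a set $U$ of at least $\delta n'$ such sites. Choose $j_1,\dots,j_m\in\mathcal J$ and phases $\theta_1,\dots,\theta_m$ uniformly and independently, and put

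$$f_i=2^{-m}\chi_U(i)\prod_{k=1}^m\big(1+\cos(2\pi j_ki/n'+\theta_k)\big)\in[0,1].$$

Averaging over this choice gives $E\{f_if_{i'}\}=4^{-m}(1+F_{ii'}/2)^m$ for $i,i'\in U$. By the binomial formula, for large $n$,

$$4^mE(\mathbf f,\mathbf G\mathbf f)\ge-3l_n|U|+\frac m2\Big((l_n-1)\frac{|U|^2}{n'}-|U|\Big)-2(3/2)^m|U|\ge l_n|U|.$$

On the other hand, $|(\mathbf f,\mathbf G\mathbf x)|\le c_\delta l_n|U|$. So some $\mathbf y=\mathbf x-\mathbf f\in[-1,1]^{n'}$ satisfies

$$(\mathbf y,\mathbf G\mathbf y)-(\mathbf x,\mathbf G\mathbf x)\ge2c_\delta\delta\,l_nn'.\tag{4.16}$$

The diagonal of $\mathbf G$ vanishes, so the quadratic form is affine in each coordinate. Hence (4.16) also holds for some $\mathbf y\in\{\pm1\}^{n'}$.

All such configurations $\mathbf x$ together therefore have measure (4.14) at most $2^{n'}\exp\{-gc_\delta\delta\,l_nn'\}$, which tends to zero. Averaging over the site $i$ proves Proposition 5.

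## References

[1] M. Shcherbina, B. Tirozzi: Generalization and learning error for non linear perceptron. Math. Comput. Modelling **35**, 259-271, 2002.

[2] S.-I. Amari: A universal theorem on learning curves. Neural Networks **6**, 161-166, 1993.

[3] H. S. Seung, H. Sompolinsky, N. Tishby: Statistical mechanics of learning from examples. Phys. Rev. A **45**, 6056-6091, 1992.

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová: Optimal errors and phase transitions in high-dimensional generalized linear models. Proc. Natl. Acad. Sci. USA **116**, 5451-5460, 2019.

[5] E. Eisenstein, I. Kanter, D. A. Kessler, W. Kinzel: Generation and prediction of time series by a neural network. Phys. Rev. Lett. **74**, 6-9, 1995.

[6] M. Schröder, W. Kinzel, I. Kanter: Training a perceptron by a bit sequence: storage capacity. arXiv:cond-mat/9607040, 1996.

[7] I. Kanter, D. A. Kessler, A. Priel, E. Eisenstein: Analytical study of time series generation by feed-forward networks. Phys. Rev. Lett. **75**, 2614-2617, 1995.

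[8] H. Sompolinsky, A. Crisanti, H.-J. Sommers: Chaos in random neural networks. Phys. Rev. Lett. **61**, 259-262, 1988.

[9] R. Dudeja, Y. M. Lu, S. Sen: Universality of approximate message passing with semirandom matrices. Ann. Probab. **51**, 1616-1683, 2023.

[10] N. Gorini, C. Jones, D. Kunisky, L. Pesenti: Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.

[11] J. Ma, L. Ping: Orthogonal AMP. IEEE Access **5**, 2020-2033, 2017.

[12] S. Chatterjee: Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields **143**, 1-40, 2009.

[13] W. Bryc, A. Dembo, T. Jiang: Spectral measure of large random Hankel, Markov and Toeplitz matrices. Ann. Probab. **34**, 1-38, 2006.

[14] M. Cosnard, D. Moumida, E. Goles, T. de St. Pierre: Dynamical behavior of a neural automaton with memory. Complex Systems **2**, 161-176, 1988.

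[15] D. Haussler, M. Opper: Mutual information, metric entropy and cumulative relative entropy risk. Ann. Statist. **25**, 2451-2492, 1997.

[16] Z. Šidák: Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. **62**, 626-633, 1967.

[17] B. Maurey: Some deviation inequalities. Geom. Funct. Anal. **1**, 188-197, 1991.
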